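# Skewness and the Statistical Limit of Arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Da, Nagel, and Xiu compute an optimal feasible Sharpe ratio from a Gaussian model of estimation error. They attain it under non-Gaussian shocks when the sample size $T$ exceeds a power of the number of assets $N$. I determine how far this result extends in a factor model with observed exposures, vanishing i.i.d. alphas, unknown bounded volatilities, and i.i.d. shocks with twelve moments and absolute skewness at most $\kappa>0$. The Gaussian Sharpe ratio can be guaranteed if and only if $T/(\log N)^3\to\infty$. When alpha-to-volatility ratios are independent of volatilities, the largest fraction of it that can be guaranteed is asymptotically

$$\exp\left(-\kappa\sqrt{\frac{(\log N)^3}{32\,T}}\right).$$

An explicit portfolio earns this fraction without knowing any distribution, and in a least favorable economy, knowing all distributions does not help. When $\log N\ll T\ll(\log N)^3$, the Gaussian Sharpe ratio can diverge while every feasible one vanishes.

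**Keywords:** Learning about Alphas, Skewness, Idiosyncratic Volatility, Rare and Weak Signals, Empirical Bayes, Moderate Deviations

## 1 Introduction

An asset with a high average return and no large losses may have a positive alpha. It may instead be a riskier asset whose losses have not yet arrived. When shocks are negatively skewed and volatility is unknown, these two accounts are hard to separate. The ambiguity is a second-order matter for one asset. An arbitrageur who searches many assets, however, trades the most extreme records, where second-order terms can decide the outcome.

Da, Nagel, and Xiu (2022, hereafter DNX) derive the optimal Sharpe ratio $S^{\mathrm{OPT}}$ of an arbitrageur who learns $N$ alphas from $T$ returns with Gaussian shocks and known volatilities. Their Theorem 2 attains this benchmark with unknown volatilities and any shock distribution with twelve moments, provided $T$ grows at least like $N^{\lambda}$ for some $\lambda>1/3$. This paper finds the exact range of sample sizes over which such a guarantee is possible.

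The boundary is $T\asymp(\log N)^3$. Above it, one portfolio earns at least $S^{\mathrm{OPT}}$ asymptotically, uniformly over data-generating processes (DGPs). At or below it, no portfolio does. This holds whether it is alphas or alpha-to-volatility ratios that are independent of volatility. To study short samples I relax the DNX bound on the size of alphas, as Section 2.2 explains.

For independent ratios I also obtain the exact loss at the boundary. The guaranteed fraction of $S^{\mathrm{OPT}}$ is

$$e_N=\exp\left(-\kappa\sqrt{\frac{(\log N)^3}{32\,T}}\right),\tag{1}$$

where $\kappa$ bounds the absolute skewness. Gamma shocks combined with rare alphas of the opposite sign to the skewness are least favorable. At this sample size the loss disappears if volatilities are observed. It arises even though every volatility is consistently estimable.

The closest statistical work concerns large-scale $t$-tests. Fan, Hall, and Yao (2007) and Liu and Shao (2014) show that normal critical values fail at $\log N\asymp T^{1/3}$, and that the bootstrap repairs the failure. Delaigle, Hall, and Jin (2011) give the skewness correction for a noncentral $t$-statistic, of which Lemma A2 below is a local, winsorized version. Those results describe a particular statistic. The loss in (1) binds every use of the data, so no recalibration can remove it.

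The paper also relates to empirical Bayes estimation. Jiang and Zhang (2009) and Polyanskiy and Wu (2021) bound regret under exact normality. Chen, Deb, and Ignatiadis (2026) allow non-Gaussian data and compare with a Gaussian oracle, as I do. Their squared regret is of order $1/N+1/T$, up to logarithms. When $S^{\mathrm{OPT}}$ is bounded, the oracle's entire gain in mean squared error is $O(T/N)$, so that bound is silent for $T\ll\sqrt N$. I need errors that are small relative to this gain.

Three ingredients are borrowed. Fitting weights on held-out returns follows DNX; see also Ignatiadis et al. (2023). The geometry of rare and weak signals is that of Ingster (1997) and Donoho and Jin (2004). The choice of Gamma shocks is suggested by their minimal Fisher information for scale (Kagan, Linnik, and Rao, 1973).

Section 2 bounds feasible Sharpe ratios. Section 3 constructs a portfolio that meets the bound. Section 4 isolates the role of volatility, and Section 5 concludes. The appendix contains assumptions and proofs.

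## 2 Limit of Arbitrage under Skewed Shocks

Write $L=\log N$. Throughout, $T/L\to\infty$ and $T\le N^{1-c}$ for some fixed $c>0$.

### 2.1 A Toy Model

Let $\varepsilon=(\nu-\Gamma)/\sqrt\nu$, where $\Gamma$ is Gamma with shape $\nu$ and unit scale. This shock has mean zero, unit variance, and skewness $-2/\sqrt\nu$. Compare a mispriced return $\delta+\varepsilon$ with a fairly priced return $(1+d)\varepsilon$, where $d=\delta/\sqrt\nu$. Both have the upper endpoint $\delta+\sqrt\nu$, and their distances from it are Gamma variables that differ only in scale. Their densities $p_1$ and $p_0$ therefore satisfy

$$\int\frac{p_1^2}{p_0}=\left(\frac{(1+d)^2}{1+2d}\right)^{\nu}=\exp\left(\delta^2-\frac{2}{\sqrt\nu}\,\delta^3+O(\delta^4)\right).\tag{2}$$

With Gaussian shocks and known volatility, the integral is $e^{\delta^2}$.

This suggests the formula. If a very small fraction $\rho$ of assets is mispriced, the optimal squared Sharpe ratio is roughly $N\rho^2\delta^2$ times the $T$th power of the integral. With $\nu=4/\kappa^2$, skewness thus multiplies the Sharpe ratio by $\exp(-\kappa T\delta^3/2)$. For moderate Sharpe ratios the approximation holds up to $T\delta^2=L/2$, where this factor equals (1).

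### 2.2 The Factor Economy

Excess returns follow

$$r_t=\alpha+\beta\gamma+\beta v_t+u_t,\qquad u_{i,t}=\sigma_i\varepsilon_{i,t},\qquad t=1,\dots,T,$$

with $\Sigma_u=\mathrm{diag}(\sigma_i^2)$. Assumption A1 in the appendix lists the conditions. Exposures $\beta$ are observed and pervasive. The pairs $(\alpha_i,\sigma_i)$ are i.i.d., with $\sigma_i\in[\underline\sigma,\bar\sigma]$. Shocks are i.i.d. and standardized, with a bounded twelfth moment and $|\mathrm E\varepsilon^3|\le\kappa$.

Alphas have mean zero, may have atoms, and satisfy $|\alpha_i|\le a_N$, where $a_N\to0$ and $a_N\ge\bar\sigma\sqrt{L/T}$. DNX take $a_N$ to be a negative power of $N$. When $T$ is a power of $\log N$, that choice excludes even their leading case of alphas of order $T^{-1/2}$. Theorem 1 needs the relaxation, while Theorem 2 also covers their original bound.

I consider two classes of DGPs.

- In $\mathbb P_R$, the ratio $\alpha_i/\sigma_i$ is independent of $\sigma_i$.
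- In $\mathbb P_A$, as in DNX, $\alpha_i$ is independent of $\sigma_i$, whose density is bounded above and below on an interval and vanishes outside it.

### 2.3 Guaranteed Sharpe Ratios

A *feasible arbitrage portfolio* is a function $\widehat w$ of $(\beta,r_1,\dots,r_T)$ with $\beta^\intercal\widehat w=0$. Its Sharpe ratio is $S(w)=w^\intercal\alpha/(w^\intercal\Sigma_uw)^{1/2}$, with $S(0)=0$. The benchmark in Proposition 1 of DNX is

$$(S^{\mathrm{OPT}})^2=\frac NT\,\mathrm E\left[\mathrm E(\theta_i\mid\theta_i+Z,\sigma_i)^2\right],\qquad\theta_i=\frac{\sqrt T\alpha_i}{\sigma_i},$$

where $Z$ is an independent standard normal variable.

**Definition 1.** *A strategy $\widehat w$ guarantees the fraction $q_N\in[0,1]$ over a class $\mathbb P$ if, for every $\epsilon>0$,*

$$\sup_{\mathrm P\in\mathbb P}\mathrm P\left(S(\widehat w)<(q_N-\epsilon)S^{\mathrm{OPT}}-\epsilon\right)\to0.$$

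With $q_N=1$ this is the lower half of the criterion in Theorem 2 of DNX. Beating the Gaussian benchmark is not counted as a failure.

### 2.4 Bounds on Feasible Performance

**Theorem 1.** *Suppose $T=O(L^3)$, and let $1\le A_N\le L$. In each case below there is a sequence of DGPs with $S^{\mathrm{OPT}}=(1+o(1))A_N$ under which every feasible arbitrage portfolio satisfies*

$$S(\widehat w)\le(1+o(1))\,q_N\,S^{\mathrm{OPT}}+o_{\mathrm P}(1).$$

*(a) In $\mathbb P_R$, with $q_N=e_N^{1+o(1)}$.*

*(b) In $\mathbb P_A$, with $q_N=e_N^{c'}$ for a constant $c'>0$.*

*(c) In $\mathbb P_R$ with Gaussian shocks, with $q_N=\exp\left(-(1+o(1))L^2/(4T)\right)$.*

The DGP is chosen before the portfolio, so the bound applies to an arbitrageur who knows the distributions of alphas, volatilities, and shocks. In (a) and (c), all volatilities even agree up to a factor $1+o(1)$. Letting $A_N$ diverge slowly gives the following.

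**Corollary 1.** *If $T=o(L^3)$, each class contains DGPs with $S^{\mathrm{OPT}}\to\infty$ under which $S(\widehat w)=o_{\mathrm P}(1)$ for every feasible arbitrage portfolio. If $T=o(L^2)$, this occurs in $\mathbb P_R$ even with Gaussian shocks.*

In such samples, the absence of feasible near-arbitrage does not require a bounded $S^{\mathrm{OPT}}$.

## 3 Constructing a Portfolio That Attains the Bound

Choose $k=k_N\to\infty$ with $k\le\log L$, and set

$$n=\left\lfloor\frac T2-\frac{T}{kL}\right\rfloor,\qquad h=\frac1{k\sqrt L},\qquad B=T^{1/12}.$$

Let $[x]$ denote $x$ winsorized at $\pm B$. Let $\mathcal W$ be the space of continuous piecewise linear functions on $\mathbb R$ with knots at $h\mathbb Z\cap[-k\sqrt L,k\sqrt L]$.

**Algorithm 1.**

*S1.* Compute residuals $\widehat u_t=r_t-\beta(\beta^\intercal\beta)^{-1}\beta^\intercal r_t$, and set $\widehat u^{\pm}_{i,j}=(\widehat u_{i,2j-1}\pm\widehat u_{i,2j})/\sqrt2$. Form

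$$\widehat\sigma_i^2=\frac1n\sum_{j\le n}[\widehat u^-_{i,j}]^2,\qquad\widehat z_i=\frac{1}{\sqrt n\,\widehat\sigma_i}\sum_{j\le n}[\widehat u^+_{i,j}].$$

*S2.* Let $\widehat\Sigma=\mathrm{diag}(\widehat\sigma_i^2)$ and $\widehat{\mathbb M}=\mathbb I_N-\widehat\Sigma^{-1}\beta(\beta^\intercal\widehat\Sigma^{-1}\beta)^{-1}\beta^\intercal$. Define the linear space of arbitrage portfolios

$$\mathcal V=\left\{\widehat{\mathbb M}\breve w:\ \breve w_i=W(\widehat z_i)/\widehat\sigma_i,\ W\in\mathcal W\right\}.$$

*S3.* Let $\bar r$ be the average return over the last $m=T-2n$ periods. Choose $\widehat w\in\mathcal V$ to maximize $2w^\intercal\bar r-w^\intercal\widehat\Sigma w$.

If some $\widehat\sigma_i$ is zero, set $\widehat w=0$. The *sorted* version of the algorithm allows a separate $W$ for each value of $\lfloor kL\widehat\sigma_i\rfloor$.

**Theorem 2.** *(a) If $\liminf T/L^3>0$, Algorithm 1 guarantees the fraction $e_N$ over $\mathbb P_R$.*

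*(b) If $T/L^3\to\infty$ and $k^4=o(T/L^3)$, its sorted version guarantees the fraction one over $\mathbb P_A$.*

The main step is to show that no alpha distribution is worse than the two-point one in the toy model. For an arbitrary distribution, there is a level $x_*\le\sqrt{2L}$ such that profits on assets of strength $\theta\in(0,x_*)$ come from $t$-statistics near $x=\min(2\theta,x_*)$. The ratio $\theta/x$ is therefore at least one half wherever it matters. The loss from skewness is largest when it equals one half.

**Corollary 2.** *Over either class, the fraction one can be guaranteed if and only if $T/L^3\to\infty$. If $L^3/T\to\tau\in[0,\infty]$, the largest constant fraction that can be guaranteed over $\mathbb P_R$ is $\exp(-\kappa\sqrt{\tau/32})$.*

This follows from Theorem 2 and from Theorem 1 with $A_N=L$, applied along a subsequence if necessary.

## 4 The Role of Unknown Volatility

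In the long samples that DNX study, estimating volatility has a negligible cost. At the boundary it is responsible for the loss in (1).

**Proposition 1.** *If $\Sigma_u$ is observed and $\liminf T/L^3>0$, the fraction one can be guaranteed over $\mathbb P_R$.*

The portfolio treats its two legs differently. It uses $t$-statistics for bets in the direction of the skewness, and means divided by true volatility for bets against it. Step S3 makes this choice without being told the sign of the skewness.

## 5 Conclusion

The Gaussian limit of arbitrage can be guaranteed under skewed shocks exactly when $T$ is large relative to $(\log N)^3$. For $N=4{,}000$, about the size of the DNX cross-section, $(\log N)^3\approx570$. With $\kappa=1$, formula (1) equals $0.58$, $0.68$, and $0.85$ at $T=60$, $120$, and $672$ months. These are values of a worst-case limit formula and are not finite-sample bounds.

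Two questions remain open here: the exact constant over $\mathbb P_A$, and whether $T/L^2\to\infty$ suffices under Gaussian shocks.

## Appendix A Mathematical Proofs

Fix $\kappa>0$, $0<\underline\sigma<\bar\sigma$, and a constant $C_0$ that is sufficiently large given these.

**Assumption A1.**

*(a) $(\alpha,\sigma)$, $\beta$, $\{v_t\}$, and $\{\varepsilon_{i,t}\}$ are mutually independent. The number of factors is fixed, the entries of $\beta$ are bounded by $C_0$, and $\lambda_{\min}(\beta^\intercal\beta)\ge N/C_0$.*

*(b) The pairs $(\alpha_i,\sigma_i)$ are i.i.d., with $\mathrm E\alpha_i=0$, $|\alpha_i|\le a_N$, and $\underline\sigma\le\sigma_i\le\bar\sigma$. In $\mathbb P_A$, the density of $\sigma_i$ lies in $[1/C_0,C_0]$ on its supporting interval.*

*(c) The $\varepsilon_{i,t}$ are i.i.d. with mean zero, unit variance, $|\mathrm E\varepsilon^3|\le\kappa$, and $\mathrm E\varepsilon^{12}\le C_0$.*

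All distributions may depend on $N$. Below, $\phi$ and $\bar\Phi$ are the normal density and upper tail, $x_\pm=\max(\pm x,0)$, and $C$ is a generic constant.

### A.1 Proof of Theorem 1

**Lemma A1.** *Let $y_i=(\alpha_i+u_{i,t})_{t\le T}$ and $\bar\alpha_i=\mathrm E(\alpha_i\mid y_i)$. Every feasible $\widehat w$ satisfies*

$$|S(\widehat w)|\le\underline\sigma^{-1}(N\mathrm E\bar\alpha_i^2)^{1/2}+O_{\mathrm P}(a_N).$$

*Proof.* Given $(\beta,v,y)$, the weights are fixed, and the $\alpha_i-\bar\alpha_i$ are independent and centered with variances at most $a_N^2$. Hence $|\widehat w^\intercal\alpha|\le\|\widehat w\|(\|\bar\alpha\|+O_{\mathrm P}(a_N))$. Next, $\mathrm{Var}\|\bar\alpha\|^2\le a_N^2\mathrm E\|\bar\alpha\|^2$, so $\|\bar\alpha\|=(N\mathrm E\bar\alpha_i^2)^{1/2}+O_{\mathrm P}(a_N)$. Finally, $\widehat w^\intercal\Sigma_u\widehat w\ge\underline\sigma^2\|\widehat w\|^2$. ∎

Set $\mu^2=L/2-L^{3/4}$ and $\delta=\mu/\sqrt T\to0$. Let the types $I_i$ be i.i.d. Bernoulli$(\rho)$, independent of volatilities. Each construction below has

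$$\log\rho=-L/2-\mu^2/2+O(\log L).$$

If $\mu'I+Z$ is observed, where $\mu\ge\mu'\to\infty$, a change of measure gives

$$\mathrm{Var}\,\mathrm E(I\mid\mu'I+Z)=\rho^2e^{\mu'^2}\,\mathrm E\frac{1}{1-\rho+\rho e^{3\mu'^2/2+\mu'Z}}-\rho^2=(1+o(1))\rho^2e^{\mu'^2},\tag{A.1}$$

because $\log\rho+3\mu^2/2=-L^{3/4}+O(\log L)$.

Let $f_I$ be the density of $y_i$ given the type, let $f=(1-\rho)f_0+\rho f_1$, and let $\pi=\rho f_1/f$ be the posterior probability of type one. I use the Cauchy–Schwarz inequality for mixtures, $(\int a)^2/\int b\le\int a^2/b$.

**Part (a).** Take the shocks of Section 2.1 with $\nu=4/\kappa^2$. Set $\alpha_i=\sigma_i\delta(I_i-\rho)$, and define $\rho$ by $N\rho^2\delta^2e^{\mu^2}=A_N^2$. By (A.1), $S^{\mathrm{OPT}}=(1+o(1))A_N$.

Let $V_i$ be standard normal conditioned on $|V_i|\le4\sqrt L$, and set

$$\sigma_i=\underline\sigma\exp\left(s(V_i+4\sqrt L)\right),\qquad s^2=\delta^{1/2}/L.$$

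Then $\underline\sigma\le\sigma_i\le\underline\sigma e^{8\delta^{1/4}}$.

Match a type-one asset of volatility $\sigma$ with a type-zero asset of volatility $\sigma(1+d)$, where $d=\delta/(\sqrt\nu-\rho\delta)$. Their returns have the same upper endpoint. By (2), the integral $\int p_1^2/p_0$ for their $T$-period densities is

$$\chi=\exp\left(\mu^2-(1+o(1))\kappa T\delta^3\right).$$

The match shifts $V$ by $\Delta=\log(1+d)/s$, and $\Delta^2=O(L\delta^{3/2})=o(T\delta^3)$.

Split $f_1=f_1'+f_1''$ according to whether $V\le4\sqrt L-\Delta$. The mixture inequality gives

$$\int\frac{f_1'^2}{f_0}\le(1+o(1))\,\chi\int\frac{\phi(v)^2}{\phi(v+\Delta)}\,dv=(1+o(1))\,\chi e^{\Delta^2}.$$

The remainder satisfies $\int(\rho f_1'')^2/f\le\int f_1''\le N^{-4}$. Since $|\bar\alpha_i|\le(1+o(1))\underline\sigma\delta(\pi+\rho)$, Lemma A1 yields

$$|S(\widehat w)|\le(1+o(1))A_N\exp\left(-(1+o(1))\kappa T\delta^3/2\right)+o_{\mathrm P}(1).$$

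To finish, note that $T\delta^3/2=(1+o(1))\sqrt{L^3/(32T)}$.

**Part (c).** Use the same construction with Gaussian shocks, and match variance $\sigma^2$ with variance $v\sigma^2$, where $v=1+2\delta^2$. In units of $\sigma$, the means differ by $\delta'=\delta(1+O(\rho\delta^2))$. The one-period integral is

$$\frac{v}{\sqrt{2v-1}}\exp\left(\frac{\delta'^2}{2v-1}\right)=\exp\left(\delta^2-(2+o(1))\delta^4\right).$$

Now $\Delta^2=O(L\delta^{7/2})=o(T\delta^4)$, and $T\delta^4=(1+o(1))L^2/(4T)$. The rest is unchanged.

**Part (b).** Let $\sigma_i$ be uniform on $[\underline\sigma,\bar\sigma]$, and set $\alpha_i=\underline\sigma\delta(I_i-\rho)$ and $\delta_\sigma=\underline\sigma\delta/\sigma$. Let $F=\mathrm Ee^{T\delta_\sigma^2}$, which is of order $e^{\mu^2}/L$, and define $\rho$ by $N\rho^2\delta^2F=A_N^2$. The weight $e^{T\delta_\sigma^2}$ concentrates at $\underline\sigma$, so (A.1) gives $S^{\mathrm{OPT}}=(1+o(1))A_N$.

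Fix $\nu\ge\max(6,4/\kappa^2)$ with $\nu/(\nu-2)<\bar\sigma^2/\underline\sigma^2$. Let the shock density be $p=(1-\delta^2)p_\nu+\delta^2\phi$, where $p_\nu$ is the shock density of Section 2.1.

Match type one at $\sigma$ with type zero at $\sigma+\underline\sigma\delta/\sqrt\nu$, whenever the latter is at most $\bar\sigma$. This translation preserves the uniform density. By (2) and the mixture inequality, the one-period integral is at most $\exp(\delta_\sigma^2-2\delta_\sigma^3/\sqrt\nu+O(\delta^4))$. These assets therefore give $\int f_1'^2/f_0\le Fe^{-c_1T\delta^3}$ for some $c_1>0$.

Match the remaining assets, which have $\sigma=\bar\sigma-o(1)$, with type zero at the same volatility. For them,

$$\int\frac{(p(x-\delta_\sigma)-p(x))^2}{p(x)}\,dx\le\left(\frac{\nu}{\nu-2}+o(1)\right)\delta_\sigma^2.$$

To see this, first consider $x\le\sqrt\nu-\sqrt\delta$. The mixture inequality and dominated convergence give the Fisher information of $p_\nu$, which is $\nu/(\nu-2)$. On the complement, the Gamma terms are $O(\delta^{(\nu-1)/2})$ and live on a bounded set where $p\ge\delta^2/C$, so they contribute $O(\delta^{\nu-3})$. The normal terms contribute $O(\delta^4)$ throughout.

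By the choice of $\nu$, it follows that $\int f_1''^2/f_0\le e^{(1-c_2)\mu^2}$ for some $c_2>0$. This adds only $o(1)$ to the bound of Lemma A1, which becomes $(1+o(1))A_Ne^{-c_1T\delta^3/2}+o_{\mathrm P}(1)$. ∎

### A.2 The Distribution of the Score

From now on $T\ge L^3/C$. All estimates are uniform over DGPs.

Consider one asset with fixed volatility $\sigma$ and alpha $\alpha=\vartheta\sigma\theta/\sqrt T$, where $|\alpha|\le1$ and $\vartheta=1+O(1/(kL))$ is a constant. Let $X_\theta$ and $\tilde\sigma$ be the statistics of S1 computed from $\alpha+\sigma\varepsilon_t$, and define $\varepsilon_j^\pm$ analogously. Note that $\tilde\sigma$ does not depend on $\theta$.

Let $\mathcal E$ be the event on which

$$|\tilde\sigma/\sigma-1|\le C\sqrt{L/T},\qquad|X_0|\le C\sqrt L,\qquad\#\{j:|\sigma\varepsilon_j^+|>B/2\}\le CL.$$

Winsorizing changes a moment of order $j\le4$ by $O(B^{j-12})$, and the count has expectation $O(nB^{-12})=O(1)$. Bernstein's inequality therefore gives $\mathrm P(\mathcal E^c)\le N^{-10}$ for large $C$. On $\mathcal E$, the map $\theta\mapsto X_\theta$ is piecewise linear with slope $1+o(1)$.

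Put $b=\mathrm E\varepsilon^3/\sqrt{2n}$, so that $b=O(L^{-3/2})$.

**Lemma A2.** *Fix $K_0$. Uniformly over $|\theta|\le K_0\sqrt L$ and $z=x-\theta$ with $|z|\le4\sqrt L+1$,*

$$\mathrm P(\mathcal E,\ x<X_\theta\le x+h)=(1+o(1))\,h\,\phi(z)\exp\left(\frac{bz^3}{6}-\frac{bxz^2}{2}\right).$$

*Moreover, $\mathrm P(|X_\theta-\theta|>4\sqrt L-1)\le N^{-7}$.*

*Proof.* I use the expansion of Cramér (1938) in the following form. If $\eta_j$ are i.i.d. and standardized, with $\mathrm E\eta^4\le C$ and $|\eta|\le CB$, then for $0\le y\le C\sqrt L$,

$$\mathrm P\Big(\sum_{j\le n}\eta_j>y\sqrt n\Big)=\bar\Phi(y)\exp\left(\frac{y^3\mathrm E\eta^3}{6\sqrt n}\right)(1+O(1/L)).\tag{A.2}$$

To verify it, let $\Lambda$ be the cumulant generating function, and tilt by the $t$ that solves $\Lambda'(t)=y/\sqrt n$. Since $tB\to0$, the tilted fourth moments are bounded, so

$$n\left(t\Lambda'(t)-\Lambda(t)\right)=\frac{y^2}2-\frac{y^3\mathrm E\eta^3}{6\sqrt n}+O(y^4/n).$$

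By the Berry–Esseen theorem under the tilted law, the remaining factor is $e^{y'^2/2}\bar\Phi(y')+O(n^{-1/2})$, where $y'=t\sqrt{n\Lambda''(t)}=y(1+O(y/\sqrt n))$. This proves (A.2).

On $\mathcal E$, replacing $\tilde\sigma$ by $(\sigma^2+\tilde\sigma^2)/(2\sigma)$ changes $X_\theta$ by $O(L^{3/2}/T)$. The modified statistic exceeds $x$ exactly when $\sum_j\eta_j>0$, where now

$$\eta_j=\frac{[\sqrt2\alpha+\sigma\varepsilon_j^+]}{\sigma}-\frac{x}{2\sqrt n}\left(1+\frac{[\sigma\varepsilon_j^-]^2}{\sigma^2}\right).$$

Let $z'=x-\sqrt{2n}\,\alpha/\sigma=z+O(h)$. Since $\mathrm E(\varepsilon^+)^3=\mathrm E\,\varepsilon^+(\varepsilon^-)^2=b\sqrt n$,

$$\sqrt n\,\mathrm E\eta=-z'+O(L^{-5/4}),\qquad\mathrm{Var}\,\eta=1-bx+O(L^{-2}),$$

and the skewness of $\eta$ is $b\sqrt n+O(1/L)$. Apply (A.2) to the standardized $\eta$ or $-\eta$, whichever gives the smaller tail. This yields

$$\mathrm P(X_\theta>x)=\bar\Phi\left(z'+bxz'/2-bz'^2/6+O(1/L)\right).$$

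The event $\mathcal E^c$ is absorbed in the error because both tails are at least $N^{-8-o(1)}$. Subtract the values at $x$ and $x+h$, using $1/L=o(h)$ and $h\sqrt L\to0$. ∎

### A.3 The Payoff from One Asset

Let $\theta$ have an arbitrary mean-zero distribution $G$ in the range above. Set

$$Y=\theta+Z,\qquad\psi(Y)=\mathrm E(\theta\mid Y),\qquad J=\mathrm E\psi(Y)^2,\qquad\bar J=J+1/N.$$

The function $\psi$ is smooth and nondecreasing. Comparison with the best linear predictor gives $J\ge(\mathrm E\theta^2)^2/(1+\mathrm E\theta^2)$, and hence

$$\mathrm E\theta^2\le J+\sqrt J.\tag{A.3}$$

**Lemma A3.** *There is a nondecreasing $W\in\mathcal W$, depending only on $G$ and $b$, with unit slope outside the knots and $|W(x)-x|\le C\sqrt L$, such that $U=1_{\mathcal E}(\sigma/\tilde\sigma)W(X_\theta)$ satisfies*

$$\mathrm E(2\theta U-U^2)\ge e_N^2J-o(\bar J),\qquad\sup_{|y|\le2h}\mathrm E\left[1_{\mathcal E}W(X_\theta+y)^2\right]\le C\bar J.$$

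*Proof.* It suffices to construct a long leg $W\ge0$, close to $x_+$, whose payoff is at least $e_N^2\mathrm E\psi_+^2-o(\bar J)$. Reversing the signs of $\theta$ and $\varepsilon$ gives a short leg. The legs can be subtracted because $(U_1-U_2)^2\le U_1^2+U_2^2$ for nonnegative $U_1,U_2$.

Fix a large $K_0$. Constants may depend on it unless stated otherwise. Write $\mathrm E'$ for expectation restricted to $|Z|\le4\sqrt L$.

**Step 1: The target weight.** Let $\lambda=L^{1/3}$ and

$$g(x)=\max\left\{0,\ x-4\sqrt L,\ \min(\psi(x),x+\lambda)\right\}.$$

This function is nondecreasing, and $(x-4\sqrt L)_+\le g(x)\le(x+\lambda)_+$. Checking cases gives

$$2\psi g-g^2\ge\psi_+^2-\psi_+^2\,1\{\psi>x+\lambda\}-(x-\psi-4\sqrt L)_+^2.$$

Since $Y-\psi(Y)=\mathrm E(Z\mid Y)$, Jensen's inequality bounds the mean of the last term by $N^{-8}$. It bounds the mean of the middle term by $\mathrm E[\psi_+^2Z_-]/\lambda$. This is at most $J/\lambda$, because $\psi_+^2$ increases and $Z_-$ decreases in $Z$ given $\theta$.

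Write $\Pi=2\theta g(Y)-g(Y)^2$ and $\bar\Pi=2|\theta|g(Y)+g(Y)^2$. For any function $0\le R_0\le1$, we obtain

$$\mathrm E[\Pi R_0(Y)]\ge(\inf R_0)\,\mathrm E\psi_+^2-o(\bar J),\qquad\mathrm Eg(Y)^2\le2\bar J.\tag{A.4}$$

**Step 2: Where profits are earned.** Define $x_*\in[0,\sqrt{2L}]$ by $e^{-x_*^2/2}=\min(1,\bar J)$, and put $\bar x=\min(x_+,x_*)$. Let

$$\xi(\theta)=\begin{cases}\min(2\theta,x_*),&0\le\theta\le x_*,\\ \theta,&\text{otherwise.}\end{cases}$$

Let $\Theta$ be the event $\{|\theta|\le K_0\sqrt L\}$ if $J\ge1$, and $\{1<|\theta|\le K_0\sqrt L\}$ if $J<1$. I claim that

$$\mathrm E[\bar\Pi;\Theta]\le C\bar J,\qquad\mathrm E'\left[\bar\Pi;\ \Theta,\ |Y-\xi(\theta)|>\lambda\right]=o(\bar J).\tag{A.5}$$

If $J\ge1$, the first bound follows from (A.3) and Cauchy–Schwarz. Also $\xi(\theta)=\theta$, so the second expectation is at most $CL\bar\Phi(\lambda)=o(1)$.

Suppose $J<1$, so that $\mathrm E\theta^2\le2\sqrt J$. By Jensen's inequality the density of $Y$ is at least $\phi/e$, and hence

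$$\mathrm Eg(Z)^2\le C\bar J.\tag{A.6}$$

The variable $\theta(g(Y)-g(Z))$ is nonnegative and has mean $\mathrm E[\psi g]\le C\bar J$. Thus $\mathrm E[|\theta|g(Y);|\theta|>1]\le C\bar J+\mathrm E\theta^2\,\mathrm Eg(Z)\le C\bar J$, which gives the first bound.

For the second, let $\omega(x)=\exp((\bar x^2-x_*^2)/4)$. Monotonicity and (A.6) give $g(x)^2\bar\Phi(x)\le C\bar J$. Hence $g\le C\sqrt L\,\omega$ and $\bar\Pi\le CL\,\omega(Y)$ on the range considered.

The derivative of $\log[\omega(x)\phi(x-\theta)]$ is $\theta-x/2$ on $(0,x_*)$ and $\theta-x$ elsewhere. It decreases at rate at least $1/2$ and changes sign at $\xi(\theta)$. With $H(\theta)=\omega(\xi(\theta))\phi(\xi(\theta)-\theta)$, it follows that

$$\omega(x)\phi(x-\theta)\le H(\theta)\,e^{-(x-\xi(\theta))^2/4}.$$

Since $\lambda^2/\sqrt L\to\infty$, it now suffices to show that $\mathrm E[H;\Theta]\le e^{C\sqrt L}\bar J$.

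For $\theta<-1$ we have $H\le\sqrt{\bar J}$, and this range has probability at most $2\sqrt J$. For positive $\theta$, take $t\ge1$ and define

$$M(t)=\mathrm E[\theta;Y>t]=\int\theta\left(\bar\Phi(t-\theta)-\bar\Phi(t)\right)dG.$$

The integrand is nonnegative, and it is at least $\bar\Phi(t-\theta)/3$ when $\theta\ge1$. Therefore $\mathrm P(Y>t)\le\bar\Phi(t-1)+3M(t)$. Cauchy–Schwarz gives $M(t)^2\le J\,\mathrm P(Y>t)$, so

$$M(t)\le3J+\sqrt{J\bar\Phi(t-1)}\le e^{C\sqrt L}\bar J/\omega(t).$$

For $u\ge1$, take $t=\xi(u)$ in the inequality $G([u,\infty))\bar\Phi(t-u)\le3M(t)$. This gives $G([u,\infty))H(u)\le e^{C\sqrt L}\bar J$. The function $\log H$ is Lipschitz with constant $x_*/2$. Summing over the $O(\sqrt L)$ unit intervals proves (A.5).

**Step 3: The effect of skewness.** Let $b^*=b/3-b_-/8$. Let $W$ interpolate $x\mapsto g(x+b^*\bar x^2)$ at the knots, and extend it by zero to the left and with unit slope to the right. The shift $b^*\bar x^2$ is $O(L^{-1/2})$ and has derivative $o(1)$. So $W$ is nondecreasing and $|W(x)-x_+|\le5\sqrt L$.

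With $z=x-\theta$, define

$$R(x,\theta)=\exp\left(b^*z\bar x^2+\frac{bz^3}{6}-\frac{bxz^2}{2}\right),\qquad R_0(x)=\exp\left(-\frac{b_-\bar x^3}{8}\right).$$

For $j=1,2$, $|y|\le2h$, and $|\theta|\le K_0\sqrt L$,

$$\mathrm E\left[1_{\mathcal E}W(X_\theta+y)^j\mid\theta\right]=(1+o(1))\,\mathrm E'\left[g(Y)^jR(Y,\theta)\mid\theta\right]+O(N^{-6}).\tag{A.7}$$

Indeed, on each cell, $W(\cdot+y)$ lies between the values that $g(x+b^*\bar x^2)$ takes on the cells three steps to the left and to the right. By Lemma A2, such a shift changes cell probabilities by a factor $1+o(1)$. Summing over cells and substituting $x+b^*\bar x^2$ for $x$ gives (A.7).

On the range in (A.7), $R$ and $R_0$ are bounded and Lipschitz with constant $C/\sqrt L$. Since $x_*\le\sqrt{2L}$, we have $\inf R_0\ge(1-o(1))e_N^2$. For $0\le x\le x_*$, direct expansion gives

$$\log\frac{R(x,\theta)}{R_0(x)}=\theta\left(\frac{b(x^2-\theta^2)}{6}+\frac{b_-x^2}{8}\right).\tag{A.8}$$

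This vanishes at $\theta=0$ and is nonnegative for $x/2\le\theta\le x$. For $b\ge0$ that is immediate, and for $b<0$ the expression equals $b_-\theta(4\theta^2-x^2)/24$. Also $R(\theta,\theta)=1$ for every $\theta$. Consequently,

$$D(\theta):=R(\xi(\theta),\theta)-R_0(\xi(\theta))\quad\text{satisfies}\quad0\le D(\theta)\le C\theta_+/\sqrt L.\tag{A.9}$$

**Step 4: Comparing payoffs.** By (A.4), it remains to compare $\mathrm E(2\theta U-U^2)$ with $\mathrm E[\Pi R_0]$. There are three ranges of $\theta$.

*The range $\Theta$.* By (A.5) and (A.7), the difference is $\mathrm E'[\Pi(R-R_0);\Theta]+o(\bar J)$, and we may restrict to $|Y-\xi(\theta)|\le\lambda$. There, $R-R_0=D(\theta)+o(1)$. When $\theta>0$ we also have $g(Y)\le2\theta+2\lambda$, so $\Pi\ge-2\lambda g(Y)$. By (A.9), $\Pi D\ge-C\lambda L^{-1/2}\bar\Pi$. The difference is thus at least $-o(\bar J)$.

*The range $|\theta|\le1$, when $J<1$.* Consider the quadratic term first. We have $g=0$ below $-\lambda$, and $R-R_0=o(1)$ on $[-\lambda,x_*+\lambda]$ by (A.8). Larger values contribute at most $CL\bar\Phi(x_*+\lambda-1)=o(\bar J)$. So the quadratic terms differ by $o(\bar J)$.

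The linear term involves cancellation, so I compare derivatives. Let $F(u)=\mathrm E(U\mid\theta=u)$ and $F_0(u)=\mathrm E(gR_0)(u+Z)$. By (A.6), (A.7), and Cauchy–Schwarz, $F(0)-F_0(0)=o(\sqrt{\bar J})$. Recall that $X_u$ has slope $1+o(1)$ on $\mathcal E$, and that $W'\ge0$ is constant on cells. For almost every $|u|\le1$, Lemma A2 and integration by parts give

$$\begin{aligned}F'(u)&\ge(1-o(1))\int_{-\lambda}^{\lambda}g'(x)\phi(x-u)\,dx\\&\ge(1-o(1))\int_{-\lambda}^{\lambda}g(x)(x-u)\phi(x-u)\,dx=F_0'(u)+o(\sqrt{\bar J}).\end{aligned}$$

The last step again uses (A.6) and Cauchy–Schwarz. Since $\mathrm E\theta=0$, we have $|\mathrm E[\theta;|\theta|\le1]|\le\mathrm E\theta^2$. Hence

$$\mathrm E\left[\theta\,(F-F_0)(\theta);\ |\theta|\le1\right]\ge-o(\sqrt{\bar J})\,\mathrm E\theta^2\ge-o(\bar J).$$

*The range $|\theta|>K_0\sqrt L$.* Here constants do not depend on $K_0$. For negative $\theta$, $U=0$ and $\Pi\le0$. For positive $\theta$, $|U-\theta|\le C\sqrt L+o(\theta)$ on $\mathcal E$. The conditional payoff is then at least $\theta^2(1-C/K_0^2-o(1))$, whereas $\Pi R_0\le\theta^2$. Since $g(Y)\ge\theta/2$ when $Z\ge0$, we have $\mathrm E[\theta^2;\theta>K_0\sqrt L]\le16\bar J$. The loss is at most $(C/K_0^2+o(1))\bar J$.

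Letting $N\to\infty$ and then $K_0\to\infty$ proves the payoff bound. The second bound of the lemma follows from (A.4), (A.7), and the preceding paragraph with a fixed $K_0$. ∎

### A.4 Proof of Theorem 2

It suffices to argue along an arbitrary sequence of DGPs. With probability tending to one, $\mathcal E$ holds for every asset. Define

$$Q(w)=2\sqrt T\,w^\intercal\alpha-w^\intercal\Sigma_uw,\qquad\text{so that}\qquad T\,S(w)_+^2\ge Q(w).$$

Let $\mathcal H$ be generated by $(\beta,\sigma,\varepsilon)$. Differencing removes alpha, so $\widehat\Sigma$ is $\mathcal H$-measurable. Given $\mathcal H$, the alphas are independent and centered in both classes.

**Part (a).** Here $NJ=T(S^{\mathrm{OPT}})^2$. Put $\Omega=NJ+T$. Take $W$ and $U_i$ from Lemma A3 with $\vartheta=1$, write $X_i$ for the score $X_{\theta_i}$ of asset $i$, and let $w_i^\circ=U_i/\sigma_i$.

*Ideal weights.* We have $Q(w^\circ)=\sum_i(2\theta_iU_i-U_i^2)$. Because $|\theta_i|+|U_i|=o(\sqrt T)$, its variance is $o(TN\bar J)$. Therefore

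$$Q(w^\circ)\ge e_N^2NJ-o_{\mathrm P}(\Omega),\qquad\|w^\circ\|^2=O_{\mathrm P}(\Omega).\tag{A.10}$$

*Estimated residuals.* Write $\widehat u_t=\alpha+u_t-\beta\zeta_t$, where $\zeta_t=(\beta^\intercal\beta)^{-1}\beta^\intercal(\alpha+u_t)$. Second moments and (A.3) give

$$\sum_t\|\zeta_t\|^2=O_{\mathrm P}(T/N),\qquad\Big\|n^{-1/2}\sum_{t\le2n}\zeta_t\Big\|^2=O_{\mathrm P}\left(\frac{1+J}{N}\right).$$

Winsorizing is 1-Lipschitz and affects at most $CL$ terms of each numerator. Uniformly in $i$, it follows that $|\widehat\sigma_i-\tilde\sigma_i|=O_{\mathrm P}(N^{-1/2})$ and

$$|\widehat z_i-X_i|\le O_{\mathrm P}(N^{-1/2})\left(\sqrt L+\sqrt J+|X_i|\right)=o_{\mathrm P}(h).$$

Let $\bar W_i=|W(X_i+2h)|+|W(X_i-2h)|$. Within distance $h$ of $X_i$, the slope of $W$ is at most $\bar W_i/h$. If $|X_i|>k\sqrt L+1$, the slope is one and $|X_i|\le2\bar W_i$. By Lemma A3, the weights $\breve w_i=W(\widehat z_i)/\widehat\sigma_i$ therefore satisfy

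$$\|\breve w-w^\circ\|=O_{\mathrm P}\left(L^2(1+\sqrt J)\sqrt{\bar J}\right)=o_{\mathrm P}(\sqrt\Omega).$$

By (A.3), $T\|\alpha\|^2=O_{\mathrm P}(N(J+\sqrt J))$. The product $\sqrt T\|\alpha\|\,\|\breve w-w^\circ\|$ is thus $O_{\mathrm P}(L^2N^{-1/4}\Omega)$ if $J\le1$, and $O_{\mathrm P}(L^2\sqrt{T/N}\,\Omega)$ otherwise. So (A.10) also holds for $\breve w$.

*Hedging.* The matrix $\widehat{\mathbb M}$ is an orthogonal projection in the $\widehat\Sigma$-norm, and $\max_i|\widehat\sigma_i/\sigma_i-1|=o_{\mathrm P}(1)$. It therefore raises variance by a factor of at most $1+o_{\mathrm P}(1)$. The matrix $\mathbb I_N-\widehat{\mathbb M}$ has bounded rank and, with high probability, bounded norm. Conditioning on $\mathcal H$ gives $\|(\mathbb I_N-\widehat{\mathbb M})^\intercal\alpha\|=O_{\mathrm P}(a_N)$. Hence (A.10) holds for $\widehat{\mathbb M}\breve w$, and

$$\max_{w\in\mathcal V}S(w)\ge e_NS^{\mathrm{OPT}}-o_{\mathrm P}(1+S^{\mathrm{OPT}}).$$

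*Choosing the weights.* The held-out shocks are independent of $(\mathcal V,\alpha,\sigma)$, and every $w\in\mathcal V$ has zero factor exposure. Expanding in a $\Sigma_u$-orthonormal basis of $\mathcal V$ gives

$$\sup_{w\in\mathcal V\setminus\{0\}}\frac{|w^\intercal(\bar r-\alpha)|}{(w^\intercal\Sigma_uw)^{1/2}}=O_{\mathrm P}\left(\sqrt{\dim\mathcal V/m}\right).$$

This vanishes because $\dim\mathcal V=O(k^2L)$ and $m\ge T/(kL)$. Step S3 maximizes $w^\intercal\bar r/(w^\intercal\widehat\Sigma w)^{1/2}$ over $\mathcal V$. Thus $S(\widehat w)\ge(1-o_{\mathrm P}(1))\max_{\mathcal V}S-o_{\mathrm P}(1)$, which proves (a).

**Part (b).** Intersect the volatility bins with the support of $\sigma_i$, and merge each end piece with its neighbor. This gives intervals $I_\ell$ with lengths between $1/(kL)$ and $2/(kL)$. Estimates outside the support are assigned to the nearest interval.

Let $J(\sigma)$ be the value of $J$ for the law of $\sqrt T\alpha_i/\sigma$. Choose $\sigma_\ell\in I_\ell$ so that $J(\sigma_\ell)$ is within $1/N$ of its supremum on $I_\ell$, and let $W_\ell$ be the corresponding function from Lemma A3. Now put

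$$J=\sum_\ell\mathrm P(\sigma_i\in I_\ell)\,J(\sigma_\ell).$$

Then $NJ+1\ge T(S^{\mathrm{OPT}})^2$, and (A.3) holds up to a constant by Jensen's inequality.

Define $U_i$ using the $W_\ell$ of the interval to which $\widehat\sigma_i$ is assigned. Lemma A3 applies to every $\sigma$ in or adjacent to $I_\ell$, with $\vartheta=\sigma_\ell/\sigma$. The true standardized alpha is then $\vartheta\theta$. This does not affect the payoff bound, because $2\vartheta\theta U-U^2=\vartheta(2\theta U-U^2)-(1-\vartheta)U^2$.

Call an asset *borderline* if $\sigma_i$ lies within $C\sqrt{L/T}$ of an interior endpoint. With probability tending to one, every other asset is assigned to its true interval, and each borderline asset is assigned to one of two adjacent intervals.

The density bounds imply that borderline assets make up a fraction $O(kL\sqrt{L/T})=o(1)$ of each interval, and that adjacent intervals have comparable probabilities. Their sum of $U_i^2$ is therefore $o_{\mathrm P}(N\bar J)$. Given $\mathcal H$, each $U_i$ is a nondecreasing function of $\alpha_i$ alone, so $\mathrm E(\theta_iU_i\mid\mathcal H)\ge0$. By the conditional Chebyshev inequality, borderline assets contribute at least $-o_{\mathrm P}(\Omega)$ to $Q(w^\circ)$.

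Hence (A.10) holds, now with $e_N\to1$. The remaining steps of part (a) apply unchanged, with $\dim\mathcal V/m=O(k^4L^3/T)\to0$. ∎

### A.5 Proof of Proposition 1

Enlarge $\mathcal V$ to its span with the portfolios built from the scores $\widehat z_i\widehat\sigma_i/\sigma_i$. This at most doubles its dimension. For these scores, the proof of Lemma A2 applies with $\eta_j=[\sqrt2\alpha+\sigma\varepsilon_j^+]/\sigma-x/\sqrt n$. It gives the same formula without the term $bxz^2/2$.

Consider the long leg in Lemma A3. If $b\ge0$, the original score already has $R_0\equiv1$. If $b<0$, use the new score with $b^*=-b/6$ and $R_0\equiv1$. For $0\le\theta\le x\le x_*$, equation (A.8) is replaced by

$$\log R(x,\theta)=\frac{b\,z\,(z^2-x^2)}{6}\ge0,$$

with equality at $\theta=0$. We still have $R(\theta,\theta)=1$, so (A.9) and Step 4 hold. The short leg is symmetric.

Lemma A3 thus holds with one in place of $e_N$. The proof of Theorem 2(a) then applies, with the bound for estimated residuals used on each leg separately. ∎
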